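# Convex relaxations in the simultaneous sizing and speed control of electrified vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract—** When vehicle speed is prescribed, the battery, engine and motor of a hybrid vehicle can be sized by one convex program. This paper asks what remains of that property when speed is optimized too. We consider a series hybrid with a travel time limit, constant battery voltage, a given engine on/off signal, and inertia that does not depend on the sizes. We show that, even with lossless components, the total cost as a function of battery size can approximate any continuous shape, so no exact convex reformulation exists in general. We then give one second-order cone program that selects all sizes. Let each size range over a factor of at most $q$. On every road, the selected design costs no more than the global optimum once its travel time is extended by an explicit fraction $\delta(q)\le(\ln q)^2/24$, about 1.8% for $q=2$. This requires the fixed-size relaxation to be exact at that one design, for which a test is provided, and it excludes the idle fuel that a sized engine burns during the extension. No convex lower bound attains this accuracy with a smaller fraction for all vehicles and roads.

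## I. INTRODUCTION

Convex optimization is an established tool for sizing hybrid electric vehicles [2], [3], [4]. These studies use backward simulation, in which the vehicle follows a prescribed speed. Sizes and energy management then enter one convex program.

Murgovski et al. [1] studied forward simulation, in which speed is a decision variable. For a fixed powertrain, they relaxed the relation between kinetic energy and time per meter, and gave a condition on the battery losses for exactness. Related relaxations are used for race cars [5] and hybrid trains [6], and exactness has been studied for several fixed-vehicle models [7], [8], [9], [10].

The conclusion of [1] anticipates a direct extension to simultaneous design and control. The obstacle is that the force available from a component is its size multiplied by the time per meter, and both factors are now variables. Riva et al. [11] review joint battery sizing and speed optimization for racing. They place a grid or derivative-free search over the size around the speed problem, and leave the properties of this outer problem to a separate analysis. We know of no earlier result on its shape, and of no convex relaxation of it with a road-independent error bound.

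This paper provides both, for a series hybrid whose inertia does not depend on the sizes. We first show that the outer problem can have arbitrarily many local minima, within the 60–80 km/h speed window of [1]. The cause is an increasing return to size: a larger battery makes it worthwhile to descend more slowly, which gives every cell more time to charge.

We then show that the non-convexity can be paid for with a small amount of travel time, and we determine the worst-case amount exactly. It does not grow with the road length or the number of sized components, and one convex program attains it. The bound holds unconditionally relative to a fixed-size relaxation. It carries over to the original problem when that relaxation is exact at the selected design. The program is built with the standard perspective and bound-factor techniques [12], [13], [14]. The contributions are its error bound and the proof that this bound cannot be improved.

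## II. VEHICLE MODELING AND OPTIMIZATION OBJECTIVE

### A. Sizing problem

The powertrain consists of a battery (B), an engine generator unit (EGU, G) and an electric machine (EM, M). The size $n_j$ of component $j\in\{\mathrm B,\mathrm G,\mathrm M\}$ is its rated power, and

$$0<n_j^-\le n_j\le n_j^+,\qquad q_j=n_j^+/n_j^- .$$

A component that is not being sized has $q_j=1$.

As in [1], signals are functions of the distance $s\in[0,s_f]$, and the states are the kinetic energy $E_\mathrm V$ and the battery energy $E_\mathrm B$. The latter is measured from half charge. We write $v$ for $\sqrt{2E_\mathrm V/m}$, so that $v^2$ is linear and $1/v$ is convex in $E_\mathrm V$. Powers divided by speed are denoted by $F$, and $z_j$ is the rated force of component $j$. The problem is

$$\min\ L=c^\top n+\int_0^{s_f}(a_1F_\mathrm G+a_0\sigma z_\mathrm G)\,ds \tag{1a}$$

subject to

$$F_\mathrm M\ge \frac{dE_\mathrm V}{ds}+kv^2+F_\mathrm R(s) \tag{1b}$$

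$$F_\mathrm G+F_\mathrm B\ge F_\mathrm M+F_\mathrm{Md}(F_\mathrm M,n_\mathrm M)+r\frac{F_\mathrm B^2}{z_\mathrm B}+\frac{P_\mathrm A}{v} \tag{1c}$$

$$\frac{dE_\mathrm B}{ds}=-F_\mathrm B,\quad |E_\mathrm B|\le\tau n_\mathrm B,\quad E_\mathrm B(0)=E_\mathrm B(s_f)=0 \tag{1d}$$

$$v\in[v_{\min},v_{\max}],\quad v(0)=v(s_f)=v_0,\quad 0<z_j\le n_j/v_{\min} \tag{1e}$$

$$-z_\mathrm B\le F_\mathrm B\le\beta z_\mathrm B,\quad |F_\mathrm M|\le z_\mathrm M,\quad 0\le F_\mathrm G\le\sigma z_\mathrm G \tag{1f}$$

$$z_j=\frac{n_j}{v},\qquad t_f=\int_0^{s_f}\frac{ds}{v}\le T. \tag{1g}$$

Here $c$ contains the component prices, expressed as fuel energy per trip, and $\sigma(s)\in\{0,1\}$ is the given engine on/off signal. The term $kv^2$ is air drag, and $F_\mathrm R$ collects gravity and rolling resistance. The EM loss $F_\mathrm{Md}$ is convex and piecewise affine. The constants $a_0$ (idle loss), $r$ (battery loss) and $P_\mathrm A$ (auxiliary power) are nonnegative. The constants $a_1,k,m,\tau,v_{\min}$ are positive, and $\beta\ge1$.

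The inequalities (1b) and (1c) allow braking and the dissipation of surplus energy. The power limits (1f) are kept exact, whereas [1] linearizes them. We also allow the power limits of the EGU and EM to be absent. The upper bound on $z_j$ in (1e) is redundant here, but it strengthens the relaxations below.

Two properties of the model are central:

1) The cost is linear, and (1b)–(1f) are jointly convex in all variables, including $n$.
2) Raising any $z_j$, up to $n_j/v_{\min}$, preserves (1b)–(1f).

Let $J(n,T)$ be the optimal value of (1) for fixed sizes $n$. Optimal values are infima, and equal $+\infty$ for infeasible problems.

### B. Relaxation for fixed sizes

For fixed $n$, a convex problem is obtained by replacing (1g) with

$$z_j\ge \frac{n_j}{v},\qquad \int_0^{s_f}z_j\,ds\le n_jT. \tag{2}$$

Its value $R(n,T)\le J(n,T)$ is convex in $T$. We call the relaxation exact if $R(n,T)=J(n,T)$. It differs from the relaxation of [1] and need not be exact, so we give it its own test.

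**Proposition 1.** *Consider a feasible point of the fixed-size relaxation, with cost $L$ and travel time $t_f$.*

*(i) If $t_f=T$, the point is feasible for (1). Hence the relaxation is exact whenever an optimal solution does not arrive early.*

*(ii) Suppose that $\sigma\equiv1$ and that the EGU and EM have no power limits. Then (1) has a feasible point with the same speed and with cost at most $L+a_1\beta n_\mathrm B(T-t_f)$. Moreover, the relaxation is exact if*

$$R(n,T)-R(n,T+h)>a_1\beta n_\mathrm B h\quad\text{for some }h>0.$$

*Proof.* The nonnegative function $z_j-n_j/v$ has integral at most $n_j(T-t_f)$. This proves (i).

*1) Repair of the battery trajectory:* Lower every $z_j$ to $n_j/v$, and put $\theta=n_\mathrm B/(vz_\mathrm B)\le1$, with the old value of $z_\mathrm B$. Let $U(s)$ and $D(s)$ be the cumulative charged and discharged energies. Then $E_\mathrm B=U-D$, and both end at a common value $Q$.

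For almost every $x\in[0,Q]$, each of $U$ and $D$ passes $x$ at a unique position. Let $\omega(x)$ be the smaller of the values of $\theta$ at these two positions, and define

$$\Omega(x)=\int_0^x\omega,\qquad \tilde E_\mathrm B=\Omega(U)-\Omega(D).$$

Since $0\le\omega\le1$, the new trajectory lies between $0$ and $E_\mathrm B$, so (1d) holds. The new force $\tilde F_\mathrm B$ has the sign of $F_\mathrm B$, and $|\tilde F_\mathrm B|\le\theta|F_\mathrm B|$. It therefore meets the lowered limits, and the battery loss does not increase. To restore (1c), add $\max\{F_\mathrm B-\tilde F_\mathrm B,0\}$ to $F_\mathrm G$. The integral of this addition is

$$\int_0^Q(1-\omega)\,dx\le\int_0^{s_f}(1-\theta)|F_\mathrm B|\,ds\le\beta n_\mathrm B(T-t_f).$$

*2) Exactness:* Let $\rho=a_1\beta n_\mathrm B$ and $\mu=(R(n,T)-R(n,T+h))/h>\rho$. Take a relaxed point with $L\le R(n,T)+\varepsilon$, and put $S=T-t_f$. Convexity in $T$ and the repair give

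$$R(n,T)+\mu S\le R(n,T-S)\le J(n,T-S)\le R(n,T)+\varepsilon+\rho S .$$

Thus $S\le\varepsilon/(\mu-\rho)$. Since $J(n,T)\le J(n,T-S)$, letting $\varepsilon\to0$ gives $J(n,T)\le R(n,T)$. $\square$

## III. NON-CONVEXITY OF THE SIZING PROBLEM

With a prescribed speed, (1g) is linear in $n$ and problem (1) is convex. This section shows that convexity can be lost completely when speed is free.

### A. Test problems

A *test problem* has a lossless powertrain, with $a_1=1$, $a_0=r=P_\mathrm A=0$, $F_\mathrm{Md}=0$ and $\sigma\equiv1$. The EGU and EM have no price and no power limits, and $v_0=v_{\max}$. Only the battery is sized, and we write $n,z$ for $n_\mathrm B,z_\mathrm B$.

The road has sections $i=0,\dots,N$, with lengths $\Lambda\ell_i$ and constant road forces $F_\mathrm R=-G_i$, where

$$G_0>G_1>\dots>G_N,\qquad G_N\le0 .$$

The time limit is $T=\Lambda t$, the battery price is $\Lambda c$, and $\tau\ge T$. The factor $\Lambda$ stretches the trip, so that speed transitions become negligible. Define

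$$u(n)=\Big(\frac{n}{2k}\Big)^{1/3},\qquad \gamma(n)=\min_{v>0}\Big(kv^2+\frac nv\Big)=3k\Big(\frac n{2k}\Big)^{2/3}, \tag{3}$$

where the minimum is attained at $v=u(n)$, and

$$V(n,t)=cn-nt+\sum_{i=0}^N\ell_i\max\{\gamma(n)-G_i,0\}. \tag{4}$$

**Lemma 1.** *In every test problem, $R(n,\Lambda t)\ge\Lambda V(n,t)$. Suppose in addition that $u=u(n)$ and $u_0=\ell_0/(t-\sum_{i\ge1}\ell_i/u)$ lie in $[v_{\min},v_{\max}]$, and that*

$$G_0\ge ku_0^2+\frac n{u_0},\qquad \ell_N\min\Big\{\frac{\beta n}{u},\,ku^2-G_N\Big\}>n\Big(t-\frac{\ell_N}{u}\Big). \tag{5}$$

*Then $J(n,\Lambda t)\le\Lambda V(n,t)+K$ for all large $\Lambda$, with $K$ independent of $\Lambda$. The bound is uniform on compact intervals of sizes that satisfy these conditions.*

*Proof.* Call section $i$ steep if $G_i\ge\gamma(n)$. The other sections form a final part $[s_1,s_f]$ of the road.

*1) Lower bound:* By (1f), every relaxed point satisfies $F_\mathrm G+F_\mathrm B+z\ge0$. By (1b), (1c), (2) and (3), it also satisfies

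$$F_\mathrm G+F_\mathrm B+z\ge\frac{dE_\mathrm V}{ds}+kv^2+z-G_i\ge\frac{dE_\mathrm V}{ds}+\gamma(n)-G_i . \tag{6}$$

Integrate the first inequality over $[0,s_1]$ and (6) over $[s_1,s_f]$. The bound follows because $\int F_\mathrm B\,ds=0$, $\int z\,ds\le n\Lambda t$ and $E_\mathrm V(s_f)\ge E_\mathrm V(s_1)$.

*2) Upper bound:* First allow jumps in speed. Drive section 0 at $u_0$ and all other sections at $u$, which takes time $\Lambda t$. By (5), section 0 is steep. Choose the forces as follows.

- On steep sections, take $F_\mathrm G=0$ and $F_\mathrm M=F_\mathrm B=-n/v$. The brakes absorb the remainder.
- On the other sections before the last, take $F_\mathrm M=ku^2-G_i>-n/u$. The EGU supplies this force if it is positive, and the battery absorbs it otherwise.
- On the last section, take $F_\mathrm M=ku^2-G_N$. Release the stored energy at a constant force, and let the EGU supply the rest.

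The stored energy is at most $n\Lambda(t-\ell_N/u)$. By (5), the releasing force is therefore below both the discharge limit and the demand. No electrical energy is wasted, so the fuel energy equals $\int F_\mathrm M\,ds$. With sums taken over the sections that are not steep, this is

$$\Lambda\Big[\sum\ell_i(ku^2-G_i)-n\Big(t-\sum\frac{\ell_i}{u}\Big)\Big]=\Lambda\,(V(n,t)-cn).$$

There are at most three jumps in speed, including those at the two ends of the road. Replace each by a ramp of unit length, linear in $E_\mathrm V$ and placed on the slower side of the jump. The travel time does not increase. On the ramps, set $F_\mathrm B=0$ and use the EGU or the brakes. The strict inequality in (5) leaves room to release the stored energy when $\Lambda$ is large. The fuel energy changes by an amount bounded independently of $\Lambda$, and uniformly in $n$. $\square$

### B. Shape of the optimal cost

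**Proposition 2.** *Let $0<n^-<n^+$ and $v_{\max}/v_{\min}\ge(n^+/n^-)^{1/3}$. For every continuous function $f$ on $[n^-,n^+]$ and every $\varepsilon>0$, there are a test problem with positive battery price and constants $A$ and $B>0$ such that*

$$\Big|\frac{J(n,T)-A}{B}-f(n)\Big|\le\varepsilon\qquad\text{for all }n\in[n^-,n^+].$$

*The same bound holds with $R$ in place of $J$.*

*Proof.* By uniform approximation, we may assume that $f$ is twice continuously differentiable. Choose $k$ so that $u(n^-)=v_{\min}$. Then $u(n)$ lies in the speed window for all admissible $n$.

The inverse $n(\gamma)$ of the function in (3) has positive first and second derivatives. For a small $\eta>0$, so does

$$\Phi(\gamma)=n(\gamma)+\eta f(n(\gamma)),\qquad \gamma\in[\gamma(n^-),\gamma(n^+)].$$

Take a piecewise affine interpolant of $\Phi$ with error at most $\eta\varepsilon/2$. It has the form

$$\text{const}+\ell_N\gamma+\sum_{i=1}^{N-1}\ell_i\max\{\gamma-G_i,0\},$$

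with all $\ell_i>0$ and with interior knots $G_1>\dots>G_{N-1}>0$. Use these numbers for the road.

Put $\ell_0=t(v_{\min}+v_{\max})/2$ and $c=t-1$. For sufficiently large $t$, the price is positive and $u_0$ lies in the speed window for all admissible $n$. Choose $G_0$, $-G_N$ and $\beta$ large enough that (5) holds throughout the range.

By (4), $V(n,t)$ is now within $\eta\varepsilon/2$ of $\eta f(n)$ plus a constant. Apply Lemma 1 with $B=\Lambda\eta$ and $K/\Lambda\le\eta\varepsilon/2$. $\square$

In a test problem $J$ is continuous in $n$, since the battery force can be scaled with $n$ while the EGU covers the difference. Choosing $f$ with many wells therefore gives arbitrarily many local minima and disconnected sublevel sets. The sublevel sets of a convex program are connected, and so are their continuous images. Thus no additional variables or continuous change of variables can make the sizing problem convex in general.

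A window of 60–80 km/h permits this for size ranges up to a factor $(4/3)^3\approx2.37$. The effect occurs with $r=0$, so a bound on battery losses such as that of [1] cannot exclude it.

## IV. CONVEX RELAXATION FOR SIZING

### A. Convex modeling

We return to the general model of Section II. Each component is represented as a mixture of its smallest and largest versions, and each version receives its own time per meter and its own share of the time limit. Introduce scalars $w_j\in[0,1]$ and signals $y_j^-,y_j^+\ge0$, and replace (1g) with

$$n_j=(1-w_j)n_j^-+w_jn_j^+ \tag{7a}$$

$$z_j=n_j^-y_j^-+n_j^+y_j^+ \tag{7b}$$

$$v^2\ge\frac{(1-w_j)^3}{(y_j^-)^2}+\frac{w_j^3}{(y_j^+)^2} \tag{7c}$$

$$\int_0^{s_f}y_j^-\,ds\le(1-w_j)T,\qquad\int_0^{s_f}y_j^+\,ds\le w_jT. \tag{7d}$$

A fraction with zero numerator is read as zero, and a positive number divided by zero as $+\infty$.

The function $w^3/y^2$ is the perspective of $1/y^2$. The constraint $\xi\ge w^3/y^2$ is equivalent to the two rotated cone constraints $w^2\le\zeta y$ and $\zeta^2\le\xi w$, with an auxiliary variable $\zeta\ge0$. After sampling, (1a)–(1f) and (7) thus form a second-order cone program in all sizes and signals together. It has two additional signals per component, apart from the cone variables.

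Let $C(n,T)$ be the value of this problem when $n$ is fixed. It is convex in $n$, and one solution of the program minimizes it over all sizes.

### B. Error of the relaxation

For a range $[n^-,n^+]$ and $0<w<1$, put $n=(1-w)n^-+wn^+$ and define $\hat n$ by

$$n^{2/3}=(1-w)\,\hat n^{2/3}+w\,(n^+)^{2/3}. \tag{8}$$

Concavity of $x^{2/3}$ gives $\hat n\ge n^-$, and $n^+\ge n$ gives $\hat n\le n$. Define

$$\delta(q)=\sup_{0<w<1}\frac{(1-w)(\hat n-n^-)}{n},\qquad q=\frac{n^+}{n^-}. \tag{9}$$

By homogeneity, this quantity depends only on $q$.

**Proposition 3.** *Let $\delta=\max_j\delta(q_j)$ and $e(n)=a_0n_\mathrm G\,\delta(q_\mathrm G)\,T$. For every instance of (1) and all admissible sizes,*

$$R(n,(1+\delta)T)-e(n)\le C(n,T)\le R(n,T)\le J(n,T). \tag{10}$$

*Consequently, if $n^*$ minimizes $C(\cdot,T)$ and the fixed-size relaxation is exact at $(n^*,(1+\delta)T)$, then*

$$J(n^*,(1+\delta)T)\le\inf_nJ(n,T)+e(n^*). \tag{11}$$

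*The term $e$ vanishes if the EGU is not being sized. Furthermore,*

$$\delta(q)\le\min\Big\{\frac{(\ln q)^2}{24},\ 1-\frac1q\Big\}. \tag{12}$$

*Proof.* Each component is treated separately, so we omit the index $j$.

*1) Validity of the relaxation:* Given a point that satisfies (2), choose $w$ by (7a), and put

$$y^-=(1-w)z/n,\qquad y^+=wz/n.$$

Then (7b) and (7d) hold. The right side of (7c) equals $n^2/z^2\le v^2$. Hence $C\le R$.

*2) Recovery of a fixed-size point:* Take any point that satisfies (1b)–(1f) and (7). If $w\in\{0,1\}$, then (2) holds already. Otherwise $y^-,y^+>0$, and (8) can be written as

$$n^{2/3}=(\hat ny^-)^{2/3}\Big(\frac{(1-w)^3}{(y^-)^2}\Big)^{1/3}+(n^+y^+)^{2/3}\Big(\frac{w^3}{(y^+)^2}\Big)^{1/3}.$$

Hölder's inequality with exponents $3/2$ and $3$, followed by (7c), gives

$$n^{2/3}\le(\hat ny^-+n^+y^+)^{2/3}\,v^{2/3}.$$

In view of (7b), this is

$$\frac nv\le z+(\hat n-n^-)\,y^- .$$

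Replace $z$ by $\tilde z=\max\{z,n/v\}$, and leave the sizes, states and forces unchanged. By property 2) of Section II, the constraints (1b)–(1f) still hold. By (7d) and (9),

$$\int_0^{s_f}(\tilde z-z)\,ds\le(\hat n-n^-)(1-w)T\le\delta(q)\,nT .$$

Equations (7a), (7b) and (7d) also give $\int z\,ds\le nT$. The new point therefore satisfies (2) with time limit $(1+\delta)T$.

Only the idle term of the cost changes, and it rises by at most $e(n)$. This proves (10). Since $C(n^*,T)\le\inf_nJ(n,T)$, inequality (11) follows.

*3) Bounds on $\delta$:* Normalize $n^-=1$. The ratio in (9) is at most $(n-1)/n\le1-1/q$.

For the other bound, put $S=1-w+wq^{2/3}$. Then (8) gives $(1-w)(\hat n^{2/3}-1)=n^{2/3}-S$. Convexity of $x^{3/2}$ and $\hat n\le n$ give $\hat n-1\le\frac32n^{1/3}(\hat n^{2/3}-1)$. Hence

$$\frac{(1-w)(\hat n-1)}{n}\le\frac32\Big(1-\frac{S}{n^{2/3}}\Big)\le\frac32\ln\frac{n^{2/3}}{S}.$$

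The function $\kappa(x)=\ln(1-w+wq^x)$ satisfies $\kappa(0)=0$ and $0\le\kappa''\le(\ln q)^2/4$. The error bound for linear interpolation on $[0,1]$ yields

$$\ln\frac{n^{2/3}}{S}=\frac23\kappa(1)-\kappa\Big(\frac23\Big)\le\frac12\cdot\frac23\cdot\frac13\cdot\frac{(\ln q)^2}{4}=\frac{(\ln q)^2}{36}.$$

This proves (12). $\square$

**TABLE I.** Extension of the travel time.

| Size range $q$ | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|
| $\delta(q)$ | 0.64% | 1.78% | 6.36% | 15.1% |
| $(\ln q)^2/24$ | 0.69% | 2.00% | 8.01% | 22.1% |

The resulting procedure needs two convex programs. The first returns $n^*$ and a lower bound on the global optimum. The second is the fixed-size relaxation at $(n^*,(1+\delta)T)$, and its solution is tested by Proposition 1. If that relaxation is inexact, (11) still holds after adding its gap $J-R$ at this single design.

The proof uses the vehicle model only through properties 1) and 2) and the form of the cost. It holds unchanged after sampling. It also covers any number of components, position-dependent speed limits, and a road force $F_\mathrm R$ that is affine in the sizes, as arises from their weight.

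### C. Optimality of the bound

**Proposition 4.** *For every $q>1$ and $0\le\delta'<\delta(q)$, there are a test problem with $n^+/n^-=q$ and positive battery price, and a size $n\in(n^-,n^+)$, such that*

$$R(n,(1+\delta')T)>\max\{J(n^-,T),\,J(n^+,T)\}. \tag{13}$$

*Hence no convex or quasiconvex function of the size lies between $R(\cdot,(1+\delta')T)$ and $J(\cdot,T)$. In particular, none lies between $J(\cdot,(1+\delta')T)$ and $J(\cdot,T)$.*

*Proof.* By (9), we can choose $w$, with its associated $n$ and $\hat n$, so that

$$\Gamma=(1-w)(\hat n-n^-)-\delta'n>0.$$

Choose $\varepsilon\in(0,1)$ with $\varepsilon\hat n<\Gamma$, and put $\hat u=u(\hat n)$. Use a road with two sections, and set

$$t=1,\quad \ell_0=\varepsilon\hat u,\quad \ell_1=(1-\varepsilon)\hat u,\quad v_{\min}=\varepsilon\hat u,\quad v_{\max}=u(n^+).$$

At size $n^+$, the time $1-\ell_1/u(n^+)$ left for section 0 lies in $[\varepsilon,1]$, so $u_0$ lies in the speed window. Choose $G_0$, $-G_1$ and $\beta$ large enough that (5) holds at $n^+$. Then $G_0\ge\gamma(n^+)$, and for every size $x$ in the range,

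$$V(x,t)=cx+W(x,t),\qquad W(x,t)=\ell_1(\gamma(x)-G_1)-xt .$$

*1) The two end sizes:* Lemma 1 gives

$$J(n^+,\Lambda)\le\Lambda\,[cn^++W(n^+,1)]+K.$$

At size $n^-$, drive the whole road at $\hat u$ without using the battery, with ramps at the two ends as in Lemma 1. Apart from the ramps, the fuel energy is $\Lambda\ell_1(k\hat u^2-G_1)=\Lambda[W(\hat n,1)+\varepsilon\hat n]$. After enlarging $K$,

$$J(n^-,\Lambda)\le\Lambda\,[cn^-+W(\hat n,1)+\varepsilon\hat n]+K.$$

Choose $c$ so that the two brackets have a common value $M$. This price is positive, because $\partial W(x,1)/\partial x=\ell_1/u(x)-1<0$ for $x\ge\hat n$.

*2) The intermediate size:* By (3) and (8), $\gamma(n)=(1-w)\gamma(\hat n)+w\gamma(n^+)$. It follows that

$$W(n,1+\delta')=(1-w)W(\hat n,1)+wW(n^+,1)+\Gamma .$$

Adding $cn$ gives

$$V(n,1+\delta')=M+\Gamma-(1-w)\varepsilon\hat n>M.$$

The lower bound in Lemma 1 now proves (13) for large $\Lambda$. A quasiconvex function that is at most $J(\cdot,T)$ at the two ends cannot exceed the right side of (13) at $n$. Together with $R\le J$, this proves the remaining claims. $\square$

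This construction uses a wide speed window. A smaller constant may be possible for a prescribed narrow window.

For a fixed range, the error can be reduced by splitting the range. With one sized component, (12) shows that $\lceil\ln q/\sqrt{24\varepsilon}\,\rceil$ pieces of equal ratio suffice for an extension $\varepsilon$.

This order is also necessary. Take a two-section road that satisfies Lemma 1 on the whole range, such as the one in Section V. Suppose that a convex function lies between $R(\cdot,(1+\varepsilon)T)$ and $J(\cdot,T)$ on an interval of half-width $h$. Comparing its midpoint with its ends gives

$$\tfrac12\ell_1h^2\min|\gamma''|\le\varepsilon n^+t+K/\Lambda .$$

On a sufficiently long road, $\Omega(\varepsilon^{-1/2})$ convex pieces are therefore needed.

## V. NUMERICAL EXAMPLE

Consider a test problem with $k=3.2$ kg/m, speeds of 60–80 km/h, $\beta=2$, and battery sizes of 30–60 kW. The road is a descent followed by a climb, with $\ell_0=\ell_1=10$ km, $G_0=-G_1=6$ kN and $t=1060$ s. The conditions of Lemma 1 hold on the whole range. Table II evaluates the closed form (4), so its energies are limits per unit of $\Lambda$ rather than solver outputs.

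**TABLE II.** Optimal operation for a battery price of 530 kJ/kW.

| Battery size | 30 kW | 45 kW | 60 kW |
|---|---|---|---|
| Speed on the descent (km/h) | 77.8 | 66.9 | 61.5 |
| Speed on the climb (km/h) | 60.2 | 69.0 | 75.9 |
| Fuel energy (MJ) | 55.09 | 47.53 | 39.08 |
| Fuel saved by an additional kW (kJ) | 462 | 538 | 586 |
| Total cost (MJ) | 70.99 | 71.38 | 70.88 |

The value of an additional kilowatt rises by 27% across the range, because the larger battery moves travel time from the climb to the descent. Both end sizes are local minima of $V$, and its only stationary point is the worst design. At 45 kW, the cost exceeds the chord between the ends by 0.45 MJ. This corresponds to a 0.94% extension of the travel time, within the bound of Table I.

In this example the relaxation (7) recovers the global optimum in the limit. Its constraints imply $kv^2+z\ge(1-w)\gamma(n^-)+w\gamma(n^+)$. Using this inequality in (6) shows that $C/\Lambda$ is at least the chord. Convexity and Lemma 1 give the reverse inequality up to $K/\Lambda$. The selected size therefore tends to 60 kW.

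## VI. CONCLUSION

Optimizing speed together with the powertrain can give the sizing problem any number of local minima, even with lossless components and a moderate speed window. Nevertheless, one second-order cone program accounts for all sizes with an error no larger than a travel time extension $\delta(q)$, together with the corresponding idle fuel of a sized engine. No convex lower bound has a smaller worst-case extension. The guarantee applies to the original problem whenever the fixed-size relaxation is exact at the selected design.

The analysis does not cover size-dependent inertia or a battery voltage that varies with charge. Each introduces a further non-convex term, and it remains open whether that term has a comparable bound in travel time.
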